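# Short Lists of Near-Optimal Solutions for the Optimal Assembly Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose independent components are assembled into the $p$ series modules of a monotone system, under lower and upper bounds on the number of components of each type in each module. Hwang and Rothblum proved that a list of $p!$ explicit assemblies contains an optimal one for every performance function. We determine, up to a factor exponential in $p$, the worst-case length of such a list when a loss of reliability $\varepsilon\in[0,\frac12]$ is allowed: it is $[\Theta(\min\{p,\,p^{1/4}\varepsilon^{-1/2}\})]^p$. Thus $(p!)^{1/4+o(1)}$ of their assemblies suffice for fixed $\varepsilon>0$, and the exponent is best possible. After the same preprocessing, a randomized procedure finds these assemblies in $(p!)^{1/4+o(1)}$ real-arithmetic operations. For a fixed relative error in the failure probability the sharp exponent is $1/2$, provided that the log-odds of each module vary by a bounded amount over the assemblies. We also extend the exact theorem to components whose hazards are multiplied by a random environment.

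## 1. Introduction

Consider a system made of $p\geqslant2$ modules, indexed by $N=\{1,\dots,p\}$. Write $s_i=1$ if module $i$ works and $s_i=0$ otherwise. The state of the system is $J(s)$, where the *performance function* $J:\{0,1\}^p\to\{0,1\}$ is nondecreasing in each variable. The modules have series structure, so one failed component disables the module that holds it.

The stock consists of $n$ components of $t$ types, with $n_u$ components of type $u$. They fail independently, and the reliabilities of those of type $u$ are

$$0<r_{u1}\leqslant\cdots\leqslant r_{un_u}\leqslant1. \tag{1.1}$$

An *assembly* $\pi$ splits $\{1,\dots,n_u\}$, for each $u$, into sets $\pi_{u1},\dots,\pi_{up}$ with $L_{ui}\leqslant|\pi_{ui}|\leqslant U_{ui}$. The bounds are given nonnegative integers, and we assume that an assembly exists. We call the reliabilities and the bounds an *instance*; the function $J$ is not part of the instance. Under $\pi$, the reliabilities of module $i$ and of the system are

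$$r(\pi)_i=\prod_{u=1}^t\prod_{j\in\pi_{ui}}r_{uj},\qquad R_J(\pi)=\sum_{s\in\{0,1\}^p}J(s)\prod_{i=1}^p r(\pi)_i^{s_i}\,[1-r(\pi)_i]^{1-s_i}. \tag{1.2}$$

The *optimal assembly problem* asks for an assembly that attains $R_J^*=\max_\pi R_J(\pi)$.

For prescribed sizes ($L=U$), special systems were treated in [8, 9], among others, and general systems by Hwang and Rothblum [14]. In [16] the same authors solved the problem with bounds. They attached an assembly $\pi_\sigma$ to each permutation $\sigma$ of $N$ and proved that, for every $J$, one of these $p!$ assemblies is optimal. They also noted that the vertex enumeration method of [19] does not improve on examining all of them. Smaller families of candidates have been studied for one type of component and a symmetric Schur convex objective [7], but the reliability of a general system is not symmetric in its modules. We know of no earlier bound below $p!$, exact or approximate, for arbitrary monotone systems.

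In this paper we determine how the number of candidates depends on the accuracy. A set of assemblies is an *$\varepsilon$-list* for an instance if, for every performance function $J$, it contains an assembly $\pi$ with $R_J(\pi)\geqslant R_J^*-\varepsilon$. Let $\ell(p,\varepsilon)$ be the least integer such that every instance with $p$ modules has an $\varepsilon$-list of at most that size. The theorem of [16] gives $\ell(p,0)\leqslant p!$. We prove that, with absolute constants $c,C>0$,

$$\bigl(c\min\{p,\,p^{1/4}\varepsilon^{-1/2}\}\bigr)^p\;\leqslant\;\ell(p,\varepsilon)\;\leqslant\;\min\bigl\{p!,\,(Cp^{1/4}\varepsilon^{-1/2})^p\bigr\}\qquad\text{for }0\leqslant\varepsilon\leqslant\tfrac12, \tag{1.3}$$

where $0^{-1/2}=\infty$. The upper bound places no restriction on $n$, $t$, the size bounds or the reliabilities, and the list consists of $\pi_\sigma$'s. For fixed $\varepsilon>0$ its length is $(p!)^{1/4+o(1)}$, and it remains shorter than $p!$ down to errors of order $p^{-3/2}$. We also obtain a bound for relative error in the failure probability, with sharp exponent $1/2$, when the log-odds of each module vary by a bounded amount.

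The lists are built by projecting random points onto the assembly polytope, cut down to a random box, and rounding the projections to vertices. Several ingredients come from earlier work. The rounding is randomized pipage rounding [2, 6, 13]. Projecting outside points onto a convex body to save a square root is the device of Dudley [10] and of Bronshtein and Ivanov [5]. Mixtures of product distributions are compared by the second moment method of [17]; a related $\sqrt p$ saving appears in sample amplification [3]. Universal sets for submodular functions are studied in [1], where a point is also replaced by a nearby random one. Our main step is Lemma 4.1. It shows that every point of a convex set, even a vertex, is very nearly the mean of a projected Gaussian vector whose center is not far away.

Section 2 recalls the assembly polytope and describes the rounding, and Section 3 collects the probabilistic preliminaries. Absolute and relative errors are treated in Sections 4 and 5, respectively. Section 6 extends the exact theorem to dependent components and discusses the limits of the results.

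## 2. The Assembly Polytope and Rounding

For $x\in[0,1]^d$ and $\varphi:\{0,1\}^d\to[0,1]$, put

$$\nu_x(s)=\prod_{i=1}^d x_i^{s_i}(1-x_i)^{1-s_i},\qquad f_\varphi(x)=\sum_s\varphi(s)\nu_x(s).$$

The function $f_\varphi$ is affine in each variable. If $\varphi$ is nondecreasing, the first partial derivatives of $f_\varphi$ lie in $[0,1]$.

Let $w(\pi)_i=-\ln r(\pi)_i$ and $g_J(w)=f_J(e^{-w_1},\dots,e^{-w_p})$, so that $R_J(\pi)=g_J(w(\pi))$. The *assembly polytope* $P$ is the convex hull of the vectors $w(\pi)$. It is the negative of the polytope in [16]. For $I\subseteq N$ define

$$n_u^-(I)=\min\Bigl\{\sum_{i\in I}U_{ui},\;n_u-\sum_{i\notin I}L_{ui}\Bigr\},\qquad \lambda(I)=-\sum_{u=1}^t\sum_{j=1}^{n_u^-(I)}\ln r_{uj}.$$

Given a permutation $\sigma=(i_1,\dots,i_p)$, let $I_k=\{i_1,\dots,i_k\}$. Then $\pi_\sigma$ gives module $i_k$ the components of type $u$ with indices $n_u^-(I_{k-1})+1,\dots,n_u^-(I_k)$.

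The following result is due to Hwang and Rothblum [16, Lemmas 5.2 and 5.4, Theorem 5.5].

PROPOSITION 2.1. *The function $\lambda$ is submodular, and*

$$P=\Bigl\{w\in\mathbb R^p:\ \sum_{i\in I}w_i\leqslant\lambda(I)\text{ for all }I\subseteq N,\ \sum_{i\in N}w_i=\lambda(N)\Bigr\}.$$

*Each $\pi_\sigma$ is an assembly, and $\sum_{i\in I_k}w(\pi_\sigma)_i=\lambda(I_k)$ for $k=1,\dots,p$.*

Let $e^{ij}$ be the $i$th unit vector minus the $j$th. Call a function *exchange convex* if it is convex on every segment of its domain that is parallel to some $e^{ij}$. The next lemma is a convex form of the asymmetric Schur convexity of $g_J$ established in [15]. The multipliers $\zeta_i$ are needed only in Section 6.

LEMMA 2.2. *For every performance function $J$ and every $\zeta\in[0,\infty)^p$, the function $w\mapsto g_J(\zeta_1w_1,\dots,\zeta_pw_p)$ is exchange convex on $[0,\infty)^p$.*

*Proof.* Put $x_k=e^{-\zeta_kw_k}$, and let $f_i,f_j,f_{ij}$ denote partial derivatives of $f_J$ at $x$. The second derivative in the direction $e^{ij}$ is

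$$\zeta_i^2x_if_i+\zeta_j^2x_jf_j-2\zeta_i\zeta_jx_ix_jf_{ij}.$$

This is nonnegative if $f_{ij}\leqslant0$. Suppose $f_{ij}>0$. The number $f_i-x_jf_{ij}$ is the value of $f_i$ at $x_j=0$, so $f_i\geqslant x_jf_{ij}$. Likewise $f_j\geqslant x_if_{ij}$. Hence the second derivative is at least $x_ix_jf_{ij}(\zeta_i-\zeta_j)^2\geqslant0$. □

LEMMA 2.3. *There is a randomized procedure which turns any $w\in P$ into a permutation $\sigma$ such that $\mathbb E\,g(w(\pi_\sigma))\geqslant g(w)$ for every exchange convex function $g$ on $P$. Given the values of $\lambda$, it uses $2^{O(p)}$ operations.*

*Proof.* Call $I$ *tight* if $\sum_{i\in I}w_i=\lambda(I)$. By submodularity, unions and intersections of tight sets are tight. Call two indices *equivalent* if no tight set contains exactly one of them.

If there are distinct equivalent indices, take the first such pair $i,j$. The line through $w$ in the direction $e^{ij}$ meets $P$ in a segment that has $w$ in its relative interior. Replace $w$ by a random endpoint of this segment, chosen so that its mean is $w$. This does not decrease the expectation of $g$. Tight sets remain tight, and a new tight set separates $i$ from $j$. Thus after at most $p-1$ steps no two distinct indices are equivalent.

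Now take a maximal chain $\emptyset=I_0\subset I_1\subset\cdots\subset N$ of tight sets. If $I_k\setminus I_{k-1}$ contained two indices, a tight set $I$ separating them would let us insert $(I\cap I_k)\cup I_{k-1}$ into the chain. So the chain defines a permutation $\sigma$, and the final point is $w(\pi_\sigma)$ by Proposition 2.1. The procedure makes polynomially many (in $p$) passes over the subsets of $N$. □

We refer to this procedure as *rounding*. It makes no use of $J$.

## 3. Preliminaries on Mixtures of Product Distributions

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^p$ and $\|\cdot\|$ is the Euclidean norm. We use Gaussian concentration in the following form [4, Theorem 5.5].

PROPOSITION 3.1. *If $F:\mathbb R^p\to\mathbb R$ is $\kappa$-Lipschitz, then $\mathbb E\exp[F(\xi)-\mathbb EF(\xi)]\leqslant\exp(\kappa^2/2)$.*

LEMMA 3.2. *Let $d\leqslant p$, $m\in(0,1)^d$ and $\varphi:\{0,1\}^d\to[0,1]$. For $x\in[0,1]^d$, let $y(x)_i=(x_i-m_i)/\sqrt{m_i(1-m_i)}$.*

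(i) *If $\|y(x)\|\leqslant1$, then $|f_\varphi(x)-f_\varphi(m)|\leqslant\|y(x)\|$.*

(ii) *Let $X=X(\xi)$ take values in $[0,1]^d$ and have mean $m$. If $y(X)$ is a $\kappa$-Lipschitz function of $\xi$ and $p\kappa^4\leqslant\frac12$, then $|\mathbb Ef_\varphi(X)-f_\varphi(m)|\leqslant\sqrt p\,\kappa^2$.*

*Proof.* Let $X$ be any random vector in $[0,1]^d$, and let $X'$ be an independent copy. Put $Y=y(X)$, $Y'=y(X')$ and $\nu=\mathbb E\nu_X$. Since

$$0\leqslant\frac{X_iX_i'}{m_i}+\frac{(1-X_i)(1-X_i')}{1-m_i}=1+Y_iY_i'\leqslant e^{Y_iY_i'},$$

we have $\sum_s\nu(s)^2/\nu_m(s)=\mathbb E\prod_i(1+Y_iY_i')\leqslant\mathbb Ee^{\langle Y,Y'\rangle}$. The Cauchy–Schwarz inequality then gives

$$|\mathbb Ef_\varphi(X)-f_\varphi(m)|\leqslant\frac12\sum_s|\nu(s)-\nu_m(s)|\leqslant\frac12\bigl(\mathbb Ee^{\langle Y,Y'\rangle}-1\bigr)^{1/2}. \tag{3.1}$$

Part (i) follows by taking $X$ constant and using $e^z-1\leqslant2z$ for $0\leqslant z\leqslant1$.

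For (ii), let $G$ be an independent standard Gaussian vector in $\mathbb R^d$. Apply Proposition 3.1 first with $Y$ fixed and then with $G$ fixed. This gives

$$\mathbb Ee^{\langle Y,Y'\rangle}\leqslant\mathbb Ee^{\kappa^2\|Y\|^2/2}=\mathbb Ee^{\kappa\langle G,Y\rangle}\leqslant\mathbb Ee^{\kappa^4\|G\|^2/2}=(1-\kappa^4)^{-d/2}\leqslant e^{p\kappa^4},$$

and (3.1) completes the proof. □

Thus a fixed displacement of size $\kappa$ in each coordinate costs at most $\sqrt p\,\kappa$, whereas a centered random one as in (ii) costs at most $\sqrt p\,\kappa^2$. To use the second estimate we must center a random point of $P$ at an optimal vertex. Only a constant random point is exactly centered there, but approximate centering will be enough.

## 4. The Absolute-Error Problem

For a nonempty compact convex set $K$, let $\operatorname{pr}_K(z)$ be the point of $K$ nearest to $z$. Recall that $\operatorname{pr}_K$ is $1$-Lipschitz and that the gradient of $\frac12\operatorname{dist}(z,K)^2$ is $z-\operatorname{pr}_K(z)$.

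LEMMA 4.1. *Let $K\subset\mathbb R^p$ be compact and convex, let $v^*\in K$, and let $\delta,a_1,\dots,a_p>0$. There is a vector $z$ with $\sum_iz_i^2/a_i^2\leqslant p$ such that $V=\operatorname{pr}_K(v^*+z+\delta\xi)$ satisfies*

$$\sum_{i=1}^pa_i^2(\mathbb EV_i-v_i^*)^2\leqslant p\delta^4. \tag{4.1}$$

*Proof.* Let $\psi(y)=\frac12\|y\|^2-\frac12\operatorname{dist}(v^*+y,K)^2$. As $v^*\in K$, we have $0\leqslant\psi(y)\leqslant\frac12\|y\|^2$. The gradient $\nabla\psi(y)=\operatorname{pr}_K(v^*+y)-v^*$ is bounded and continuous. Hence

$$H(z)=\mathbb E\psi(z+\delta\xi)+\frac{\delta^2}{2}\sum_i\frac{z_i^2}{a_i^2}$$

can be differentiated under the expectation, and it attains its minimum at some $z$. From $\psi\geqslant0$ and $H(z)\leqslant H(0)\leqslant p\delta^2/2$ we get $\sum_iz_i^2/a_i^2\leqslant p$. The equation $\nabla H(z)=0$ reads $\mathbb EV_i-v_i^*=-\delta^2z_i/a_i^2$, and (4.1) follows. □

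Let $Q=\prod_i[\alpha_i,\beta_i]$ be a box with $\alpha_i<\beta_i$, and let $a_1,\dots,a_p$ be positive weights. Define

$$\Phi(w)_i=a_i\,\frac{w_i-\alpha_i}{\beta_i-\alpha_i},\qquad K=\Phi(P\cap Q)\subseteq\prod_i[0,a_i].$$

A *trial* on $(Q,a)$ draws $\xi$, rounds the point $\Phi^{-1}(\operatorname{pr}_K(4a_1\xi_1,\dots,4a_p\xi_p))$, and returns the resulting $\pi_\sigma$. If $K$ is empty, it returns the assembly of the identity permutation.

To analyze a trial, let $w^*\in P\cap Q$ and $0<\delta\leqslant\min_ia_i$. Apply Lemma 4.1 with $v^*=\Phi(w^*)$, and call $W=\Phi^{-1}(V)$ the *$\delta$-perturbation* of $w^*$. It takes values in $P\cap Q$, and $V$ is a $\delta$-Lipschitz function of $\xi$.

LEMMA 4.2. *Suppose that $\Delta\geqslant0$ and that the $\delta$-perturbation $W$ of $w^*$ satisfies $\mathbb Eg_J(W)\geqslant R_J^*-\Delta/2$. Then a trial on $(Q,a)$ returns an assembly of reliability at least $R_J^*-\Delta$ with probability at least $\frac14\prod_i\frac{\delta}{7a_i}$.*

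*Proof.* Let $\chi(y)$ be the probability that rounding $\Phi^{-1}(\operatorname{pr}_K(y))$ yields such an assembly. Put $Y=v^*+z+\delta\xi$, with $z$ from Lemma 4.1. When $W$ is rounded, the loss $R_J^*-R_J(\pi_\sigma)$ is nonnegative, and its mean is at most $\Delta/2$ by Lemmas 2.2 and 2.3. Markov's inequality gives $\mathbb E\chi(Y)\geqslant\frac12$. This also holds for $\Delta=0$, when the loss vanishes almost surely.

Let $\mathcal E=\{y:\sum_iy_i^2/a_i^2\leqslant16p\}$. With probability at least $\frac34$ we have $\|\xi\|^2\leqslant4p$. In that event the vectors $v^*$, $z$ and $\delta\xi$ have lengths at most $\sqrt p$, $\sqrt p$ and $2\sqrt p$ in the norm that defines $\mathcal E$, so $Y\in\mathcal E$. Therefore $\mathbb E[\chi(Y)\mathbf 1_{\mathcal E}(Y)]\geqslant\frac14$. The density of $Y$ is at most $(2\pi)^{-p/2}\delta^{-p}$, whence

$$\int_{\mathcal E}\chi(y)\,dy\geqslant\tfrac14(2\pi)^{p/2}\delta^p.$$

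On $\mathcal E$, the density of $(4a_1\xi_1,\dots,4a_p\xi_p)$ is at least $(2\pi)^{-p/2}e^{-p/2}\prod_i(4a_i)^{-1}$. Since $4\sqrt e<7$, the lemma follows. □

We next choose boxes that cope with module reliabilities arbitrarily close to $0$ or $1$. For $0<\varepsilon\leqslant\frac12$, put

$$\eta=\varepsilon/14,\qquad \delta=\eta^{1/2}p^{-1/4},\qquad k_0=\lfloor\log_2\delta^{-4}\rfloor,$$

so that $\delta^4\leqslant2^{-k_0}<2\delta^4$. For $k=1,\dots,k_0$, the *inner intervals* $[2^{-k},2^{1-k}]$ and $[k,k+1]$ receive weight $2^{-k/4}$. The two *outer intervals* $[0,2^{-k_0}]$ and $[k_0+1,\,k_0+2+\lambda(N)]$ receive weight $2^{-k_0/4}$.

These intervals cover $[0,\lambda(N)]$, so the boxes formed from them cover $P$. All the weights lie in $[\delta,1]$, and their sum is at most $2\sum_{k\geqslant1}2^{-k/4}<11$.

LEMMA 4.3

(i) *On an outer interval, $e^{-w}$ varies by at most $2\delta^4$.*

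(ii) *If $[\alpha,\beta]$ is an inner interval of weight $a$, then for $w,w'\in[\alpha,\beta]$ and $m\in[e^{-\beta},e^{-\alpha}]$,*

$$\frac{|e^{-w}-e^{-w'}|}{\sqrt{m(1-m)}}\leqslant2a^2\,\frac{|w-w'|}{\beta-\alpha}.$$

*Proof.* On either outer interval the variation is at most $2^{-k_0}$, which proves (i). For (ii) it suffices to show that

$$\frac{(\beta-\alpha)e^{-\alpha}}{\sqrt{e^{-\beta}(1-e^{-\alpha})}}\leqslant2\cdot2^{-k/2}.$$

For $[2^{-k},2^{1-k}]$ the left side is $\alpha/\sqrt{1-e^{-\alpha}}\leqslant\sqrt{2\alpha}$. For $[k,k+1]$ it is $e^{-(k-1)/2}/\sqrt{1-e^{-k}}\leqslant\sqrt2\cdot2^{-(k-1)/2}$. □

A *run* chooses an interval for each coordinate, independently and with probability proportional to its weight. It then makes one trial on the resulting box, with these weights.

THEOREM 4.4. *Consider any instance, and let $0<\varepsilon\leqslant\frac12$.*

(i) *For each performance function $J$, a run returns $\pi_\sigma$ with $R_J(\pi_\sigma)\geqslant R_J^*-\varepsilon$ with probability at least $\frac14(300\,p^{1/4}\varepsilon^{-1/2})^{-p}$.*

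(ii) *With probability at least $\frac23$, the outputs of $\lceil4(600\,p^{1/4}\varepsilon^{-1/2})^p\rceil$ independent runs form an $\varepsilon$-list. In particular, some set of at most $(1500\,p^{1/4}\varepsilon^{-1/2})^p$ of the $\pi_\sigma$'s is an $\varepsilon$-list.*

*Proof.* (i) Let $w^*=w(\pi^*)$ for an optimal assembly $\pi^*$. Fix one of the boxes, $Q$, that contains $w^*$, and let $W$ be the $\delta$-perturbation of $w^*$. Let $I$ be the set of coordinates whose intervals are inner. For $i\in I$ put

$$X_i=e^{-W_i},\qquad m_i=\mathbb EX_i,\qquad \bar x_i=e^{-\mathbb EW_i},\qquad x_i^*=e^{-w_i^*}.$$

All four lie in $[e^{-\beta_i},e^{-\alpha_i}]\subset(0,1)$. Let $f$ be obtained from $f_J$ by fixing each variable $x_i$, $i\notin I$, at $e^{-w_i^*}$. Then $f=f_\varphi$ for a nondecreasing $\varphi:\{0,1\}^I\to[0,1]$, and $f(x^*)=R_J^*$. If $I$ is empty, $f$ is a constant and only the first estimate below is needed.

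By Lemma 4.3(i) and the bound on the partial derivatives of $f_J$,

$$\mathbb Eg_J(W)\geqslant\mathbb Ef(X)-2p\delta^4=\mathbb Ef(X)-2\eta^2. \tag{4.2}$$

By Lemma 4.3(ii), $(X_i-m_i)/\sqrt{m_i(1-m_i)}$ is a $2a_i$-Lipschitz function of $V_i$. As $a_i\leqslant1$, the vector of these quantities is a $2\delta$-Lipschitz function of $\xi$. Also $p(2\delta)^4=16\eta^2\leqslant\frac12$. Hence Lemma 3.2(ii) gives

$$\mathbb Ef(X)\geqslant f(m)-4\eta. \tag{4.3}$$

Jensen's inequality gives $m_i\geqslant\bar x_i$, so $f(m)\geqslant f(\bar x)$. Since $\Phi$ is affine, Lemma 4.3(ii) and (4.1) imply

$$\sum_{i\in I}\frac{(\bar x_i-x_i^*)^2}{x_i^*(1-x_i^*)}\leqslant4\sum_{i\in I}a_i^2(\mathbb EV_i-v_i^*)^2\leqslant4\eta^2.$$

Lemma 3.2(i), with $x^*$ as the reference point, now yields

$$f(m)\geqslant f(\bar x)\geqslant R_J^*-2\eta. \tag{4.4}$$

Together, (4.2)–(4.4) give $\mathbb Eg_J(W)\geqslant R_J^*-7\eta=R_J^*-\varepsilon/2$. A run selects $Q$ with probability at least $\prod_i(a_i/11)$. By Lemma 4.2 it therefore succeeds with probability at least $\frac14(\delta/77)^p$, and $77\sqrt{14}<300$.

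(ii) By (i), the probability that all the runs fail for a given $J$ is at most $\exp(-2^p)$. There are at most $2^{2^p}$ performance functions, and $(2/e)^{2^p}<\frac13$ for $p\geqslant2$. □

To count operations, we charge one unit for real arithmetic, a comparison, an exponential, a logarithm, or a uniform or Gaussian random number. The components are assumed to be sorted as in (1.1).

COROLLARY 4.5. *Let $0<\varepsilon\leqslant\frac12$. For an absolute constant $C$, the random list of Theorem 4.4 can be generated, and its best member for a given $J$ found, with $O(n+t2^p)+(Cp^{1/4}\varepsilon^{-1/2})^p$ operations and evaluations of $J$.*

*Proof.* The values of $\lambda$ are computed with $O(n+t2^p)$ operations, as in [16]. Rounding a point and evaluating $g_J$ take $2^{O(p)}$ operations each. It remains to bound the cost of a projection, which minimizes a separable strictly convex quadratic function over $P\cap Q$.

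By [12, Section 3.1], $P\cap Q$ is nonempty exactly when $\sum_{i\in I}\alpha_i\leqslant\lambda(I)$ and $\sum_{i\in I}\beta_i\geqslant\lambda(N)-\lambda(N\setminus I)$ for all $I$. It is then the base polytope of the submodular function

$$I\mapsto\min_{S\subseteq N}\Bigl\{\lambda(S)+\sum_{i\in I\setminus S}\beta_i-\sum_{i\in S\setminus I}\alpha_i\Bigr\}.$$

The decomposition algorithm [12, Section 8.2] solves the quadratic problem through $O(p)$ submodular minimizations. Each of these can be done by inspecting all subsets, so a projection takes $2^{O(p)}$ operations. □

We turn to the lower bound, using a construction that will also serve in Section 5. Write $p=q+h$, where $h=O(\log p)$ will be specified, and put $M=2^h$. We take $p$ large enough that $q\geqslant p/2$ and $p^h\leqslant2^p$.

There are $q$ components of type $1$, with reliabilities $(q+j)/(3q)$ for $j=1,\dots,q$. Each of the modules $1,\dots,q$ takes exactly one of them and nothing else. Each of the remaining $h$ *auxiliary* modules consists of the only component of a type of its own. An assembly is then a permutation $\tau$ of $\{1,\dots,q\}$, with module $i$ receiving component $\tau(i)$.

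Given an integer $T$ and a permutation $\omega$ of $\{1,\dots,q\}$, define a performance function by

$$J_\omega(s)=1\iff S+S_0\geqslant T,\qquad\text{where}\quad S=\sum_{i=1}^q\omega(i)s_i,\quad S_0=\sum_{k=0}^{h-1}2^ks_{q+1+k}.$$

Write $R_\omega$ for $R_{J_\omega}$, and let

$$d(\omega,\tau)=\tfrac12\sum_i[\omega(i)-\tau(i)]^2=\sum_i\omega(i)^2-\sum_i\omega(i)\tau(i).$$

If $\tau\neq\omega$, there are $i,j$ with $\tau(j)=\tau(i)+1$ and $\omega(i)>\omega(j)$. Interchanging $\tau(i)$ and $\tau(j)$ lowers $d$ by $\omega(i)-\omega(j)$, so a sequence of such *interchanges* leads from $\tau$ to $\omega$. One interchange moves probability $1/(3q)$ from $(s_i,s_j)=(0,1)$ to $(1,0)$. For any function $\varphi$, it therefore changes $\mathbb E\varphi(S)$ by

$$\frac1{3q}\,\mathbb E\bigl[\varphi(S'+\omega(i))-\varphi(S'+\omega(j))\bigr], \tag{4.5}$$

where $S'$ is $S$ without its $i$th and $j$th terms.

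LEMMA 4.6. *Let $b\geqslant1$. Suppose that for every $\omega$ a given list contains some $\tau$ with $2d(\omega,\tau)\leqslant qb^2$. Then the list has at least $(p/(88b))^p$ members.*

*Proof.* The number of integer vectors in $\mathbb R^q$ of squared length at most $qb^2$ is at most

$$e^q\Bigl(\sum_{k\in\mathbb Z}e^{-k^2/b^2}\Bigr)^q\leqslant e^q(1+b\sqrt\pi)^q\leqslant(8b)^q.$$

So each $\tau$ serves at most $(8b)^q$ permutations $\omega$. The length of the list is thus at least

$$\frac{q!}{(8b)^q}\geqslant\Bigl(\frac p{44b}\Bigr)^q\geqslant\Bigl(\frac p{44b}\Bigr)^pp^{-h}\geqslant\Bigl(\frac p{88b}\Bigr)^p.\qquad\square$$

THEOREM 4.7. *There is an absolute constant $c>0$ such that, for each $p\geqslant2$, some instance with prescribed sizes has the following property. For $0\leqslant\varepsilon\leqslant\frac12$, every $\varepsilon$-list has at least $(c\min\{p,\,p^{1/4}\varepsilon^{-1/2}\})^p$ members.*

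*Proof.* By decreasing $c$ we may assume that $p$ is large. Let $B=p^{3/2}$ and $h=\lceil\log_2(16B)\rceil$, so that $16B\leqslant M<32B$. Give the auxiliary modules reliability $\frac12$. Then $S_0$ is uniform on $\{0,\dots,M-1\}$.

Fix $\omega$, let $\mu$ be the mean of $S$ under the assembly $\omega$, and take $T=\lceil\mu+2B\rceil$. Under $\tau$ the mean of $S$ is $\mu-D$, where $D=d(\omega,\tau)/(3q)$. The variances of $S$ and $S'$ are always at most $q^3/4\leqslant B^2/4$. Moreover $R_\omega(\tau)=\mathbb E\varphi(S)$, where $\varphi$ equals $0$ up to $T-M$, equals $1$ from $T$ on, and has slope $1/M$ in between.

Consider an interchange that starts from an assembly with $D\leqslant B$. Then $\mu-3B\leqslant\mathbb ES'\leqslant\mu$. By Chebyshev's inequality, with probability at least $\frac34$ both arguments of $\varphi$ in (4.5) lie in $[\mu-4B,\mu+2B]\subseteq[T-M,T]$. As $\varphi$ is nondecreasing, the interchange raises the reliability by at least $3/(4M)$ times the decrease in $D$.

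No interchange lowers the reliability, and each one decreases $D$ by less than $\frac13$. On the way from $\tau$ to $\omega$, the interchanges just considered therefore account for a decrease of at least $\frac23\min\{D,B\}$. Hence

$$R_\omega(\omega)-R_\omega(\tau)\geqslant\frac{\min\{D,B\}}{2M}\geqslant\frac{\min\{D,B\}}{64B}. \tag{4.6}$$

Next, $1-\varphi(S)\leqslant|T-S|/M$, so $R_\omega(\omega)\geqslant1-(3B+B/2)/(16B)>\frac34$. If $D\geqslant32B$, then $T-M$ exceeds the mean of $S$ under $\tau$ by more than $2B$, and Chebyshev's inequality gives $R_\omega(\tau)\leqslant\frac1{16}$.

It follows that an assembly $\tau$ within $\varepsilon\leqslant\frac12$ of the optimum for $J_\omega$ has $D<32B$. By (4.6), it then has $D\leqslant32\min\{D,B\}\leqslant2048\,\varepsilon B$. Thus $2d(\omega,\tau)=6qD\leqslant12288\,q\varepsilon p^{3/2}$, and Lemma 4.6 applies with $b=\max\{1,\,111\,\varepsilon^{1/2}p^{3/4}\}$. □

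Theorems 4.4 and 4.7, together with the bound $p!$ of [16], prove (1.3).

## 5. The Relative-Error Problem

For a highly reliable system it is more informative to compare failure probabilities. A set of assemblies is a *relative $\varepsilon$-list* if, for every performance function $J$, it contains an assembly $\pi$ with

$$1-R_J(\pi)\leqslant(1+\varepsilon)(1-R_J^*). \tag{5.1}$$

We say that an instance has *spread at most $\Lambda$* if $r(\pi)_i<1$ for all $\pi$ and $i$, and if for each module $i$ the log-odds $\ln\bigl(r(\pi)_i/[1-r(\pi)_i]\bigr)$ differ by at most $\Lambda$ between any two assemblies. This condition allows arbitrarily reliable modules, and it does not compare one module with another.

THEOREM 5.1. *Let $\Lambda\geqslant1$ and $0<\varepsilon\leqslant\frac12$. Every instance of spread at most $\Lambda$ has a relative $\varepsilon$-list consisting of at most $(350\,\Lambda\sqrt{p/\varepsilon})^p$ of the $\pi_\sigma$'s.*

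*Proof.* Use the intervals $[2^{-k},2^{1-k}]$ and $[k,k+1]$ for all $k\geqslant1$. Across each of them, the negative log-odds $\ln(e^w-1)$ increase by at least $\ln2$. So the range of $w_i$ over $P$ is covered by at most $2+\Lambda/\ln2\leqslant4\Lambda$ of these intervals. A run now chooses one of them uniformly, independently for each $i$, and makes a trial with $a_1=\cdots=a_p=1$.

Fix $J$, let $w^*$ be the vector of an optimal assembly, and let $Q$ be one of the boxes that contains $w^*$. Put $\delta=\sqrt{\varepsilon/(6p)}$, and let $W=\Phi^{-1}(V)$ be the $\delta$-perturbation of $w^*$. Write $e^{-w}$ for the vector with entries $e^{-w_i}$. For a fixed state $s$, the function

$$\ln\nu_{e^{-w}}(s)=-\sum_{i:s_i=1}w_i+\sum_{i:s_i=0}\ln(1-e^{-w_i})$$

is concave in $w$, and its $i$th partial derivative has absolute value at most $\max\{1,1/w_i\}$. The $i$th side of $Q$ has length at most $\min\{1,w_i^*\}$. Hence, in the variables $v=\Phi(w)$, the gradient $y$ of this function at $v^*$ satisfies $\|y\|\leqslant\sqrt p$. By concavity, Proposition 3.1 and (4.1),

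$$\frac{\mathbb E\,\nu_{e^{-W}}(s)}{\nu_{e^{-w^*}}(s)}\leqslant\mathbb Ee^{\langle y,V-v^*\rangle}\leqslant\exp\Bigl(\|y\|\,\|\mathbb EV-v^*\|+\tfrac12\delta^2\|y\|^2\Bigr)\leqslant e^{3p\delta^2/2}=e^{\varepsilon/4}\leqslant1+\frac\varepsilon2.$$

Clearing denominators and summing over the states with $J(s)=0$ gives $\mathbb Eg_J(W)\geqslant R_J^*-\Delta/2$, where $\Delta=\varepsilon(1-R_J^*)$. By Lemma 4.2, a run returns an assembly satisfying (5.1) with probability at least

$$\tfrac14\bigl(\delta/(28\Lambda)\bigr)^p\geqslant\tfrac14\bigl(70\Lambda\sqrt{p/\varepsilon}\bigr)^{-p}.$$

As in Theorem 4.4(ii), the outputs of $\lceil4(140\Lambda\sqrt{p/\varepsilon})^p\rceil$ runs form a relative $\varepsilon$-list with probability at least $\frac23$. □

The range of $w_i$ over $P$ is $[\lambda(N)-\lambda(N\setminus\{i\}),\,\lambda(\{i\})]$, so the intervals are easy to find. The proof of Corollary 4.5 then bounds the computational effort by $O(n+t2^p)+(C\Lambda\sqrt{p/\varepsilon})^p$.

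THEOREM 5.2. *There is an absolute constant $c>0$ such that, for each $p\geqslant2$, some instance with prescribed sizes and spread at most $2$ has the following property. For $0\leqslant\varepsilon\leqslant\frac12$, every relative $\varepsilon$-list has at least $(c\min\{p,\sqrt{p/\varepsilon}\})^p$ members.*

*Proof.* We may again assume that $p$ is large. Use the construction preceding Lemma 4.6, with $h=\lceil2\log_2p\rceil$ and $T=M$. Let $\theta=e^{-1/q}$, and give module $q+1+k$ reliability $1/(1+\theta^{2^k})$. The spread is at most $\ln4<2$.

The variable $M-1-S_0$ takes each value $j\in\{0,\dots,M-1\}$ with probability proportional to $\theta^j$. The system fails exactly when $M-1-S_0\geqslant S$, and $S<M$ always holds. Hence

$$1-R_\omega(\tau)=\frac{A(\tau)-\theta^M}{1-\theta^M},$$

where $A(\tau)>\theta^M$ is the mean of $\theta^S$ under $\tau$.

By (4.5), an interchange lowers $A$ by $(\theta^{\omega(j)}-\theta^{\omega(i)})\,\mathbb E\theta^{S'}/(3q)$. In particular $A$ is smallest at $\omega$, so $\mathbb E\theta^{S'}\geqslant\mathbb E\theta^S\geqslant A(\omega)$. Also $\theta^{\omega(j)}-\theta^{\omega(i)}\geqslant[\omega(i)-\omega(j)]/(eq)$. Summing over the interchanges that lead from $\tau$ to $\omega$, we obtain

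$$\frac{1-R_\omega(\tau)}{1-R_\omega(\omega)}-1=\frac{A(\tau)-A(\omega)}{A(\omega)-\theta^M}\geqslant\frac{d(\omega,\tau)}{9q^2}.$$

Thus (5.1) for $J_\omega$ forces $2d(\omega,\tau)\leqslant18\varepsilon q^2$. Lemma 4.6 applies with $b=\max\{1,\sqrt{18\varepsilon p}\}$. □

For fixed $\Lambda\geqslant2$ and fixed $\varepsilon\in(0,\frac12]$, the worst-case length of a shortest relative $\varepsilon$-list is therefore $(p!)^{1/2+o(1)}$.

## 6. Discussion and Extensions

Exchange convexity is preserved under averaging. This allows us to weaken the independence assumption in the exact theorem of [16].

Let $Z=(Z_1,\dots,Z_p)$ be a nonnegative random vector whose distribution does not depend on the assembly. We regard $Z_i$ as the stress on module $i$. Suppose that, given $Z$, the components are independent, and that component $j$ of type $u$ works with probability $r_{uj}^{Z_i}$ when placed in module $i$. This is a version, with a separate stress for each module, of the common environment model of [18]. It permits dependence both within and between modules. Related grouping questions for series–parallel systems with dependent components are studied in [11].

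THEOREM 6.1. *In this model, for every joint distribution of $Z$ and every performance function $J$, some $\pi_\sigma$ is an optimal assembly.*

*Proof.* The system reliability under $\pi$ is $g(w(\pi))$, where $g(w)=\mathbb E\,g_J(Z_1w_1,\dots,Z_pw_p)$. By Lemma 2.2, $g$ is an average of exchange convex functions with values in $[0,1]$, so it is exchange convex. Apply Lemma 2.3 to the vector of an optimal assembly. Some outcome $\pi_\sigma$ of the rounding is at least as reliable as that assembly. □

Taking $Z=(1,\dots,1)$ recovers Corollary 5.6 of [16]. The bounds of Sections 4 and 5 are asserted only for independent components.

The constants in our bounds are large, so the gain over $p!$ is asymptotic in $p$. The lower bounds concern lists chosen without knowledge of $J$, as the list of [16] is. For $\varepsilon=0$ they show that, in the worst case, no such list is shorter than $p!$ by more than a factor exponential in $p$. They do not exclude a faster algorithm that inspects $J$ before choosing its candidates. We leave open whether lists of the lengths obtained here can be constructed deterministically within the same time bounds, and what the best dependence on $\Lambda$ is in Theorem 5.1.
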